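# Bounding the failure probability of a monotone code in fixed dimension, within a polylogarithmic factor of the best design

Claude

*Autonomous unpublished manuscript*

**Abstract** When a computer code is monotone in its $d$ inputs, every design of experiments yields deterministic bounds on its failure probability. This article asks how many calls are lost through not knowing the limit state surface when the design is chosen. The dimension $d\ge2$ is fixed, the code can be called anywhere in a product domain, and the input distribution is known but arbitrary. Let $k$ be the least number of calls with which someone who knew the failure set could bring the bounds within $\varepsilon/2$ of each other. Three results are proved. First, a deterministic sequential design, which knows neither the failure set nor $k$, brings the bounds within $\varepsilon$ after $O(k\log(2k/\varepsilon))$ calls if $d\le3$, and $O(k\log^{(d-1)/2}(2k)\log(2k/\varepsilon))$ calls if $d\ge4$. Second, even for independent uniform inputs, the first order cannot be improved in the worst case when $\varepsilon\le k^{-2}$, and for $d\ge4$ some codes force an overhead of order $(\log k/\log\log k)^{\lfloor d/2\rfloor-1}$. Third, the analysis rests on an inequality for ordered pairs of random vectors that costs one logarithm for every two dimensions, where the usual dyadic argument costs one per dimension.

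**Keywords** Failure probability · Monotone code · Sequential design · Dependent inputs · Instance optimality

## 1 Introduction

A safety study often has to show that the probability
$$p_f=P(G(\mathbf X)\le0)$$
is small, where $G$ is an expensive deterministic code and $\mathbf X$ is a vector of $d$ uncertain inputs. If $G$ is monotone, one failing run proves that all smaller inputs fail, and one safe run proves that all larger inputs are safe. The Monotone Reliability Methods (MRM) of de Rocquigny (2009) and Limbourg et al. (2010) use this to enclose $p_f$ between bounds that hold with certainty.

Bousquet (2010) formalized these methods and studied nested sampling, in which each call is drawn at random from the region that is still undetermined. He left two matters open. One is how to choose the calls so that the bounds close as quickly as possible. The other is what to do with dependent inputs, since the preliminary transformation to independent uniform variables need not preserve monotonicity. Later developments are described by Bousquet et al. (2018) and Bousquet (2024).

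Optimality in this area is usually understood in the worst case over a class of codes; see Hinrichs et al. (2011) for monotone functions and Bernard et al. (2022) for Lipschitz ones. Such results do not say whether a method takes advantage of an easy code. Guarantees relative to the best design for each function are known, up to logarithms, for functions of one variable (Baran et al. 2008, Gaillard et al. 2023). In several variables, exact identification algorithms pay for every extreme point of the failure set and of its complement (Gainanov 1984, Bioch and Ibaraki 1995), although almost all of these points may be irrelevant to $p_f$. The guarantees of Tao (2018) for labelling a sample depend on its largest antichain, which may be the whole sample. When the surface is known, optimizing one bound is the hypervolume problem of multi-objective optimization (Shang et al. 2021).

The aim of this article is to compete, code by code, with the best design that could be chosen if the failure set were known. We show that this is possible in every fixed dimension, for every monotone code and every known input distribution. The price is a polylogarithmic factor in the number of calls and a constant factor in the width. When the inverse width is polynomial in the size of the best design, the optimal exponent of the logarithm is $d/2+O(1)$. We know of no earlier guarantee of this kind for arbitrary multivariate inputs.

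Section 2 defines the benchmark and shows how nested sampling can miss it. Section 3 gives the inequality on which the method depends. Section 4 presents the design, its guarantee and the lower bounds. A discussion closes the article, and the proofs are in the Appendix.

## 2 The design problem

### 2.1 Working assumptions and definitions

Let $d\ge2$ and let $\mathbb D\subset\mathbb R^d$ be a product of intervals. Write $x\preceq y$ if $x_i\le y_i$ for all $i$, and put
$${\downarrow}y=\{x\in\mathbb D:x\preceq y\},\qquad {\uparrow}y=\{x\in\mathbb D:x\succeq y\}.$$

**Assumption 1.** $G$ is measurable and nondecreasing in each input. Its failure set is $F=\{G\le0\}$.

**Assumption 2.** The code can be called at any $y\in\mathbb D$. A call returns the signature of $y$, that is, whether $y\in F$.

**Assumption 3.** The distribution $\mu$ of $\mathbf X$ is a known Borel probability measure on $\mathbb D$.

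Neither continuity of $G$ nor independence of the inputs is assumed, and $\mu$ need not have a density.

A *design* is a finite subset of $\mathbb D$. Its failure-dominated space $\mathbb U^-$ is the union of ${\downarrow}y$ over its failing points. Its safety-dominated space $\mathbb U^+$ is the union of ${\uparrow}y$ over its safe points. Then
$$\mu(\mathbb U^-)\le p_f\le1-\mu(\mathbb U^+).$$
The *width* of the design is $w=\mu(\mathbb U)$, where $\mathbb U=\mathbb D\setminus(\mathbb U^-\cup\mathbb U^+)$ is the non-dominated space.

**Definition 1** For $0<\varepsilon<1$, the *benchmark* $k^*(\varepsilon)$ is the smallest size of a design of width at most $\varepsilon$. It is $\infty$ if there is none.

The benchmark depends on $F$ and $\mu$. No MRM can reach width $\varepsilon$ with fewer calls, whatever surrogate or expert knowledge guides it.

**Definition 2** For an integer $n\ge2$, the *$n$-grid* of a distribution on $\mathbb D$ is the product of its $d$ sets of marginal quantiles of orders $1/n,\dots,(n-1)/n$.

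On each axis, call *gaps* the open intervals left when the grid values are removed. Every gap has marginal probability at most $1/n$, even if there are atoms.

### 2.2 Behaviour of nested sampling

Nested sampling draws each call from $\mu$ conditioned on the current $\mathbb U$.

**Proposition 1**

*(i) If $\mu$ is uniform on $\mathbb D=[0,1]^d$ and $F=\mathbb D$, then $k^*(\varepsilon)=1$. For small $\varepsilon$, nested sampling needs at least $c_d\log^d(1/\varepsilon)$ calls on average to reach width $\varepsilon$, where $c_d>0$.*

*(ii) If $\mu$ is uniform on the segment $x_1+x_2=1$ of $[0,1]^2$ and $F=\{x_1\le1/2\}$, then $k^*(\varepsilon)\le2$. The width of nested sampling stays equal to $1$ forever.*

The second case shows that a good design must sometimes call the code outside the support of $\mu$. Such a call may settle a large mass at once if the answer is the one hoped for, and may settle nothing otherwise. The difficulty is to control the number of these disappointing calls.

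## 3 An intermediate point between two random vectors

Set
$$\gamma=0\quad\text{if }d\le3,\qquad \gamma=\frac{d-1}2\quad\text{if }d\ge4.$$

**Theorem 1** *There is a constant $a_d$ with the following property. Let $X,V$ be independent random vectors in $\mathbb D$ with $\rho=P(X\preceq V)>0$. Then some deterministic $y\in\mathbb D$ satisfies*
$$\min\{P(X\preceq y),\,P(y\preceq V)\}\ \ge\ \frac{\rho}{K(\rho)},\qquad K(\rho)=a_d\log^\gamma(e/\rho).$$

In the application, $X$ is an undetermined input and $V$ is a guess at a useful failing point. If $y$ fails, it settles many inputs. If $y$ is safe, it refutes many guesses.

The theorem belongs to the family of geometric selection lemmas (Chazelle et al. 1994). Taking $X$ and $V$ uniform on finite sets gives the following at once.

**Corollary 1** *Let $A,B\subset\mathbb R^d$ have $n$ points each. Suppose that no $t$ points of $A$ all lie below $t$ points of $B$. Then at most $a_d\,tn\log^\gamma(en^2)$ pairs $(x,v)\in A\times B$ satisfy $x\preceq v$.*

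**Remark 1** The earlier bounds we know for this Zarankiewicz problem have exponent $d-O(1)$ (Basit et al. 2021, Chan and Har-Peled 2023). The exponent $0$ is known for $d\le3$, and the improvement here concerns large $d$. Membership of a point in a box of $\mathbb R^r$ is a dominance relation in $\mathbb R^{2r}$. The construction of Chazelle (1990) therefore shows that no exponent below $\lfloor d/2\rfloor-1$ is possible.

## 4 A sequential design close to the benchmark

### 4.1 The algorithmic scheme

A *claim* is a pair $c=(y,-)$, read "$y$ fails", or $c=(y,+)$, read "$y$ is safe". Its *region* is ${\downarrow}y$ in the first case and ${\uparrow}y$ in the second. The algorithm keeps a probability distribution $\nu$ on a finite set of claims. Given the current space $\mathbb U$ and width $w$, define
$$q(y,-)=\frac{\mu(\mathbb U\cap{\downarrow}y)}w,\qquad h(y,-)=\nu\{(v,-):v\succeq y\},$$
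$$q(y,+)=\frac{\mu(\mathbb U\cap{\uparrow}y)}w,\qquad h(y,+)=\nu\{(v,+):v\preceq y\}.$$
Thus $q(c)$ is the fraction of the width removed if $c$ proves true, and $h(c)$ is the weight of the claims refuted if $c$ proves false.

---

**Scheme** (parameters $\varepsilon,\eta\in(0,1)$)

Start from the empty design. Stop as soon as $w\le\varepsilon$. Until then, run stages $\kappa=1,2,4,\dots$, keeping all previous calls.

**Step 0. Initialization of stage $\kappa$.** Let $\Gamma$ be the $n$-grid of $\mu$ with $n=\lceil2d\kappa/(\eta\varepsilon)\rceil$. Let $\nu$ be uniform on $\mathcal C=\Gamma\times\{-,+\}$. Put
$$\theta=\frac\eta{4\kappa},\qquad R=\Big\lfloor\frac{11\kappa}{\eta}\log|\mathcal C|\Big\rfloor+1.$$

**Following steps.** Until the stage has made $R$ reweightings, compute $\bar q=\sum_c\nu(c)q(c)$ and do one of the following.

(a) *Reweighting.* If $\bar q\le\theta$, replace every $\nu(c)$ by $\nu(c)(1+q(c))/(1+\bar q)$. The code is not called.

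(b) *Call.* If $\bar q>\theta$, choose $c\in\mathcal C$ maximizing $\min\{q(c),h(c)\}$ and call the code at its point. Update $\mathbb U$ and $w$. Give weight $0$ to the claims contradicted by the answer, and renormalize $\nu$.

---

Multiplicative reweighting for covering problems is due to Clarkson (1993) and Brönnimann and Goodrich (1995). The alternation between learning and covering is in the spirit of Gupta et al. (2021). In those works the available sets are known. Here the availability of a set is what has to be discovered, and Theorem 1 bounds the cost of discovering it.

### 4.2 Number of calls

**Theorem 2** *Under Assumptions 1–3, let $\varepsilon,\eta\in(0,1)$ and suppose that $k=k^*((1-\eta)\varepsilon)$ is finite. The scheme stops with width at most $\varepsilon$ after at most*
$$C_d\,\frac k\eta\,\log^\gamma\!\Big(\frac{ek}\eta\Big)\,\log\Big(\frac{ek}{\eta\varepsilon}\Big)$$
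*calls, where $C_d$ depends only on $d$.*

With $\eta=1/2$, both cases of Proposition 1 take $O(\log(1/\varepsilon))$ calls as $\varepsilon\to0$. In general, the overhead depends on $\varepsilon$ directly through a single logarithm. This matters for rare events, where $\varepsilon$ has to be comparable with $p_f$.

Theorem 2 can also be applied to the empirical measure of $M$ points, with $\varepsilon=1/(2M)$ and $\eta=1/2$. A width of at most $\varepsilon$ is then zero, which gives the following.

**Corollary 2** *Let $x_1,\dots,x_M\in\mathbb D$ be given, with $M\ge2$. Let $k$ be the smallest size of a design whose dominated spaces contain them all. Their $M$ signatures can be found exactly with $O_d(k\log^\gamma(ek)\log M)$ calls.*

Hence any Monte Carlo or importance sampling estimator whose sample is drawn in advance can be computed exactly at this cost.

### 4.3 Limits of all sequential designs

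In the next theorem a procedure may be randomized, and it knows every parameter except $F$.

**Theorem 3** *Let $\mu$ be uniform on $[0,1]^d$.*

*(i) Let $k\ge1$ be an integer and $0<\varepsilon<1/k$. For every procedure there is a monotone code with $k^*(\delta)\le2k$ for all $\delta\in(0,1)$, on which reaching width $\varepsilon$ takes at least $k\log_2(1/(k\varepsilon))$ calls on average.*

*(ii) Let $r=\lfloor d/2\rfloor\ge2$ and $A\ge1$. There is $c=c(d,A)>0$ such that the following holds for all large $k$, with $\delta=2^{r+3}(\log k)^{r-1}/k$. For every procedure there is a monotone code with $k^*(\delta)\le(r+1)k$ on which, with probability at least $1/2$, the width still exceeds $A\delta$ after*
$$\Big\lfloor c\,k\Big(\frac{\log k}{\log\log k}\Big)^{r-1}\Big\rfloor$$
*calls.*

Fix $\eta=1/2$. By (i), Theorem 2 has the optimal worst-case order for $d\le3$ when $\varepsilon\le(2k)^{-2}$. It also has the optimal order in every dimension for fixed $k\ge2$ as $\varepsilon\to0$.

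In the regime of (ii), where $\log(1/\varepsilon)$ has the order of $\log k$, the best possible overhead lies between constant multiples of
$$\Big(\frac{\log k}{\log\log k}\Big)^{\lfloor d/2\rfloor-1}\qquad\text{and}\qquad(\log k)^{(d+1)/2}.$$

For general inputs, the slack $\eta$ cannot be removed either.

**Proposition 2** *Let $g\ge2$ be an integer, $\eta=1/(2g)$ and $\varepsilon=1-\eta$. There is a distribution $\mu$ on $\mathbb R^2$ with the following property. Every procedure needs at least $1/(4\eta)$ calls to reach width $\varepsilon$, with probability at least $1/2$, on some monotone code with $k^*((1-\eta)\varepsilon)=1$.*

## 5 Discussion

### 5.1 Main results and their limits

In fixed dimension, and up to a constant factor in the width, knowing the limit state surface saves at most a polylogarithmic factor in the calls needed for dominance bounds. This remains true under any dependence between the inputs, and no transformation of the input space is needed. Theorem 3 shows that such knowledge can be worth about $d/2$ powers of the logarithm.

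Three restrictions should be kept in mind. First, only calls to the code are counted: the scheme handles $O_d((k/(\eta\varepsilon))^d)$ claims and needs the probabilities of finite unions of boxes. Second, the constants obtained in the proofs are doubly exponential in $d$, although the scheme never uses their values. Third, the benchmark itself may be large or infinite, and then no design gives narrow bounds cheaply. We make no claim about performance at engineering budgets.

### 5.2 Research avenues

For $d\ge4$ the exponent of the overhead is not determined exactly. Our upper and lower exponents differ by $3/2$ for even $d$ and by $2$ for odd $d$. It would also be useful to have a version of the scheme that stores the weights implicitly, or that makes its calls in a few parallel batches.

## Appendix: Proofs of statements in the main text

We use the standard formula
$$\operatorname{Vol}\Big\{s\in[0,1]^r:\prod_i s_i\le u\Big\}=u\sum_{j<r}\frac{\log^j(1/u)}{j!},\qquad 0<u\le1.\tag{1}$$

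### Proof (Proposition 1)

(i) The point $(1,\dots,1)$ gives width $0$. Realize nested sampling by drawing independent uniform points and calling the code only at non-dominated ones. Let $w_j$ be the width after $j$ draws. By (1), for $j\ge2$,
$$Ew_j=\int_{[0,1]^d}\Big(1-\prod_i s_i\Big)^j ds\ \ge\ \frac{\log^{d-1}j}{4j\,(d-1)!}.$$
Given the past, draw $j+1$ is non-dominated with probability $w_j$. The expected number of calls is therefore
$$\sum_{j\ge0}E\big[w_j\mathbf 1_{\{w_j>\varepsilon\}}\big]\ \ge\sum_{2\le j\le1/\varepsilon}(Ew_j-\varepsilon),$$
and the last sum is at least $c_d\log^d(1/\varepsilon)$ for small $\varepsilon$.

(ii) The points $(1/2,1)$ and $(1/2+t,0)$ give width $t$ for every small $t>0$. A call on the segment dominates no other point of the segment. ∎

### Proof (Theorem 1)

*Step 1: discretization.* Let $\Gamma$ be the $n$-grid of the law of $X$, with $n=\lceil2d/\rho\rceil$. Round $X$ up to $\Gamma$ and $V$ down to $\Gamma$, discarding the outcomes for which this is impossible. This gives measures $\alpha,\beta$ on $\Gamma$, each of mass at most $1$. For $y\in\Gamma$,
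$$\alpha({\downarrow}y)=P(X\preceq y),\qquad\beta({\uparrow}y)=P(y\preceq V).$$

Call a pair $(x,v)\in\Gamma^2$ with $x\preceq v$ an *edge*. If $X\preceq V$ but rounding does not produce an edge, then $X_i$ and $V_i$ lie in the same gap for some $i$. By independence this has probability at most $d/n\le\rho/2$. So the edges have $\alpha\otimes\beta$-mass at least $\rho/2$.

Replace the grid values on each axis by their ranks, which lie in $\{0,\dots,2^L-1\}$ for $L=\lceil\log_2n\rceil$.

For integers $a\le b$, let $\ell(a,b)$ be the least $j$ such that $a$ and $b$ lie in one dyadic interval of length $2^j$. If $a<b$, let $m(a,b)$ be the first integer in the right half of that interval. Put $m(a,a)=a$. We use three immediate properties:

- $a\le m(a,b)\le b$;
- $m(a,b)$ is determined by $\ell(a,b)$ together with either one of $a,b$;
- $\ell(a,b)$ is nonincreasing in $a$ and nondecreasing in $b$.

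*Step 2: colouring the edges.* For an edge $(x,v)$ and a word $t\in\{1,2,3\}^d$, define $y_t(x,v)\in\Gamma$ as follows. Its $i$th coordinate is $x_i$ if $t_i=1$, is $v_i$ if $t_i=2$, and is $m(x_i,v_i)$ if $t_i=3$. Thus $x\preceq y_t(x,v)\preceq v$.

Let $M=2$ if $d\le3$, and $M=\lfloor d(2L+1)^{(d-1)/2}\rfloor+1$ otherwise. Put
$$\rho'=2^{-1-3^d}\rho,\qquad s=\frac{\rho'}{2\cdot3^dM}.$$
For a suitable $a_d$ we have $s\ge\rho/K(\rho)$. Suppose, for a contradiction, that
$$\text{every }y\in\Gamma\text{ has }\alpha({\downarrow}y)<s\text{ or }\beta({\uparrow}y)<s.\tag{2}$$

Colour each edge $(x,v)$ with the set of words $t$ for which $\alpha({\downarrow}y_t(x,v))<s$. There are at most $2^{3^d}$ colours, so the edges of some colour $\mathcal T$ have mass at least $\rho'$. By averaging, there are $v^*,x^*\in\Gamma$ such that the sets
$$A_0=\{x:(x,v^*)\text{ is an edge of colour }\mathcal T\},$$
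$$B_0=\{v:(x^*,v)\text{ is an edge of colour }\mathcal T\}$$
satisfy $\alpha(A_0)\ge\rho'$ and $\beta(B_0)\ge\rho'$. No relation between $x^*$ and $v^*$ is needed.

Since $\alpha({\downarrow}v^*)\ge s$, the word $(2,\dots,2)$ is not in $\mathcal T$. Since $\beta({\uparrow}x^*)\ge s$, assumption (2) shows that $(1,\dots,1)$ is in $\mathcal T$.

*Step 3: two independent sets.* On $A_0$, draw an arc $x\to x'$ if $x'\preceq y_t(x,v^*)$ for some $t\in\mathcal T$. Every vertex has a loop, and its out-neighbours have $\alpha$-mass less than $3^ds$.

Within any subset of positive mass, the $\alpha$-weighted average mass of in-neighbours equals that of out-neighbours. So some vertex of the subset also has in-neighbours of mass less than $3^ds$ there. Select it, delete its in- and out-neighbours, and repeat. Each selection deletes mass less than $2\cdot3^ds=\rho'/M$. We obtain a set $A\subset A_0$ of $M$ points with no arc between distinct points.

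On $B_0$, draw an arc $v\to v'$ if $v'\succeq y_t(x^*,v)$ for some $t\notin\mathcal T$. By (2), out-neighbours have $\beta$-mass less than $3^ds$. The same argument gives a set $B\subset B_0$ of $M$ points with no arc between distinct points.

Define the *shapes* of $x\in A$ and $v\in B$ as the vectors of $\{0,\dots,L\}^d$ with coordinates
$$\sigma_i(x)=\ell(x_i,v_i^*),\qquad\tau_i(v)=\ell(x_i^*,v_i).$$
Consider an ordered pair $(x,x')$ of distinct points of $A$ and an ordered pair $(v,v')$ of distinct points of $B$. Call the two pairs *matched* if every coordinate $i$ satisfies at least one of:

1. $x_i'\le x_i$;
2. $v_i'\ge v_i$;
3. $\sigma_i(x')\ge\sigma_i(x)$ and $\tau_i(v')\ge\tau_i(v)$.

Matched pairs cannot exist. Indeed, let $t_i$ be the number of a condition that holds in coordinate $i$. Using $x'\preceq v^*$, $x^*\preceq v'$ and the properties in Step 1, we get
$$x'\preceq y_t(x,v^*)\qquad\text{and}\qquad v'\succeq y_t(x^*,v).$$
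This gives an arc in $A$ if $t\in\mathcal T$, and an arc in $B$ otherwise.

*Step 4: matched pairs exist.* First let $d\le3$, and take any two pairs. Order the first so that $x_i'>x_i$ in at most one coordinate. Order the second so that $v_i'\ge v_i$ in that coordinate. They are matched.

Now let $d\ge4$. Note that $\{0,\dots,b\}^j$ is covered by at most $j(b+1)^{j-1}$ lines parallel to $(1,\dots,1)$.

Suppose that two points $v,v'$ of $B$ have the same shape. Order them so that $I=\{i:v_i'<v_i\}$ has at most $d/2$ elements. If $I$ is empty, they match every pair of $A$. Otherwise $M>|I|(L+1)^{|I|-1}$, so the shapes of two points of $A$, restricted to $I$, lie on one such line. We can order these points so that $\sigma_i(x')\ge\sigma_i(x)$ for all $i\in I$. Condition 3 then holds on $I$, and condition 2 holds elsewhere. The case of two equal shapes in $A$ is symmetric.

It remains to treat the case where shapes are distinct within $A$ and within $B$. Consider the $M^2$ sums $\sigma(x)+\tau(v)\in\{0,\dots,2L\}^d$. Since $M^2>d(2L+1)^{d-1}$, there are $(x,v)\ne(x',v')$ in $A\times B$ and an integer $j\ge0$ with
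$$\sigma(x')+\tau(v')=\sigma(x)+\tau(v)+j(1,\dots,1).$$

If $x=x'$, then $j>0$, so $v'\succeq v$ and $(v,v')$ matches every pair of $A$. The case $v=v'$ is symmetric.

Otherwise both pairs consist of distinct points. In each coordinate, either $\sigma_i$ strictly increases, which gives condition 1, or $\tau_i$ strictly increases, which gives condition 2, or both are unchanged, which gives condition 3. So the pairs are matched.

Every case contradicts Step 3. Hence (2) is false. ∎

### Proof (Theorem 2)

Fix a stage $\kappa$. Each grid point carries exactly one true claim, and true claims are never deleted. The renormalizations are therefore well defined.

*Every call has a large score.* Suppose $\bar q>\theta$. The claims of one sign contribute more than $\theta/2$ to $\bar q$. Say this sign is $-$, and let $\pi\le1$ be the total weight of its claims.

Take $X\sim\mu(\cdot\mid\mathbb U)$. Independently, let $V$ be the point of a claim drawn from $\nu$ conditioned on the sign $-$. Then $\rho=P(X\preceq V)$ satisfies $\pi\rho>\theta/2$.

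Let $y$ be given by Theorem 1. Since $V\in\Gamma$ and $P(y\preceq V)>0$, we can round $y$ up to $\Gamma$ without decreasing either probability. As $K$ is nonincreasing,
$$\min\{q(y,-),h(y,-)\}\ \ge\ \frac{\pi\rho}{K(\rho)}\ \ge\ s:=\frac{\theta}{2K(\theta/2)}.$$
For the sign $+$, apply Theorem 1 with $X$ and $V$ exchanged. In both cases, the claim $c$ that is tested has $q(c)\ge s$ and $h(c)\ge s$.

*Every stage is short.* If the tested claim is true, $w$ is multiplied by at most $1-s$. This happens at most $1+s^{-1}\log(1/\varepsilon)$ times.

To count the other calls, fix a true claim $c_0$. The quantity $\log\nu(c_0)$ starts at $-\log|\mathcal C|$ and is never positive. A reweighting lowers it by at most $\theta$. A call never lowers it, and a call that refutes the tested claim raises it by at least $s$. So the number of refuting calls is at most
$$s^{-1}(\log|\mathcal C|+R\theta)\le s^{-1}(4\log|\mathcal C|+1).$$
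Since $|\mathcal C|\le2n^d$, the stage makes
$$O_d\Big(\frac\kappa\eta\log^\gamma\Big(\frac{e\kappa}\eta\Big)\log\Big(\frac{e\kappa}{\eta\varepsilon}\Big)\Big)\tag{3}$$
calls.

*A stage with $\kappa\ge k$ reaches width $\varepsilon$.* Take a design of size $k$ and width at most $(1-\eta)\varepsilon$. Round its failing points down to $\Gamma$ and its safe points up to $\Gamma$, dropping those that cannot be rounded. Signatures are preserved. For each point, the dominated region that is lost lies in at most one gap per coordinate, so it has mass at most $d/n$.

As $kd/n\le\eta\varepsilon/2$, we obtain true claims whose regions cover all but mass $(1-\eta/2)\varepsilon$. There is at least one such claim. Repeating some if necessary, list them as $c_1,\dots,c_\kappa$. Whenever $w>\varepsilon$,
$$\sum_{j=1}^\kappa q(c_j)\ \ge\ \frac{w-(1-\eta/2)\varepsilon}{w}\ \ge\ \frac\eta2.$$

Consider the potential $\Psi=-\sum_j\log\nu(c_j)$. It is nonnegative, starts at $\kappa\log|\mathcal C|$, and does not increase at calls. Since $\log(1+q)\ge q\log2$ on $[0,1]$, a reweighting lowers it by
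$$\sum_j\log(1+q(c_j))-\kappa\log(1+\bar q)\ \ge\ \frac{\eta\log2}2-\frac\eta4\ >\ \frac\eta{11}.$$
After $R$ reweightings $\Psi$ would be negative. The stage must therefore end earlier, with $w\le\varepsilon$.

The last stage thus has $\kappa<2k$. Summing (3) over powers of two completes the proof. ∎

### Proof (Theorem 3)

In both parts we draw the code at random, condition on the internal randomness of the procedure, and average at the end.

**(i)** Divide the range of $x_1$ into $k$ equal columns. Take independent $t_j$ uniform on $((k-j)/k,(k-j+1)/k)$. In column $j$, declare that $x$ fails if and only if $x_2\le t_j$. This code is monotone. One failing point and one safe point per column give arbitrarily small width.

When the procedure stops, the vectors $(t_j)$ consistent with its answers form a product of intervals $J_1\times\dots\times J_k$. A point of column $j$ with $x_2$ in the interior of $J_j$ is non-dominated. Width at most $\varepsilon$ therefore implies $\sum_j|J_j|\le k\varepsilon$.

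By the inequality of arithmetic and geometric means, each final sequence of answers has probability
$$\prod_j k|J_j|\le(k\varepsilon)^k.$$
These sequences form a binary prefix code. Their expected length is at least their entropy, which is at least $k\log_2(1/(k\varepsilon))$.

**(ii)** *The random code.* Put $\lambda=\log k$ and $b=1/(k\lambda^{r-1})$. Let
$$T=\{x\in[0,1]^d:x_{2i-1}+x_{2i}\le1\text{ for all }i\le r\}.$$
To $x\in T$ attach the box
$$Q(x)=\prod_{i\le r}[x_{2i-1},1-x_{2i}]\subset[0,1]^r,$$
with volume $|Q(x)|$. If $x\preceq y\in T$, then $x\in T$ and $Q(x)\supset Q(y)$.

Draw $Z_1,\dots,Z_k$ independently and uniformly in $[0,1]^r$. Set
$$F=\{x\in T:\ |Q(x)|\ge b\ \text{ or }\ Q(x)\text{ contains some }Z_j\}.$$
This is the failure set of a monotone code. Let $z_j\in F$ be the point with $Q(z_j)=\{Z_j\}$, with last coordinate $1$ if $d$ is odd.

*Volume estimates.* On $T$, the side lengths $s_i$ of $Q(x)$ have density $\prod_i(1-s_i)$. Put $f(u)=\mu\{x\in T:|Q(x)|\le u\}$. By (1), restricting to $s_i\le1/2$ for the lower bound,
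$$\frac{4^{-r}}{(r-1)!}\,u\log^{r-1}(1/u)\ \le\ f(u)\ \le\ u\log^{r-1}(e/u),\qquad0<u\le1.\tag{4}$$

Fix $y\in T$, with side lengths $s_i(y)$. Given its side lengths $s_i$, a box containing $Q(y)$ has a set of possible positions of volume at most $\prod_i s_i$. Hence
$$\mu\{x\preceq y:|Q(x)|\le u\}\le u\operatorname{Vol}\Big\{s\in[0,1]^r:s\succeq s(y),\ \prod_i s_i\le u\Big\}.$$
Using (1) in general, and the substitution $s_i=s_i(y)e^{\xi_i}$ when $|Q(y)|\ge b$, we get for $b\le u\le1$
$$\mu\{x\preceq y:|Q(x)|\le u\}\le\begin{cases}u^2\log^{r-1}(e/u)&\text{for all }y\in T,\\ u^2\log^{r-1}(u/b)&\text{if }|Q(y)|\ge b.\end{cases}\tag{5}$$

*A small design exists.* For $i\le r$ and $j\le k$, take the point with $(x_{2i-1},x_{2i})=(j/k,(k+1-j)/k)$ and all other coordinates $0$. These $rk$ points are safe. They settle every $x$ for which some $x_{2i-1}+x_{2i}\ge1+2/k$. So they leave mass at most $2r/k$ outside $T$.

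Add the points $z_1,\dots,z_k$. By (4), the expected mass they leave inside $T$ is
$$\int_T(1-|Q(x)|)^k\,dx\ \le\ \int_0^\infty e^{-t}f(t/k)\,dt\ \le\ \frac{2(1+\lambda)^{r-1}}k.$$
Markov's inequality now shows that $k^*(\delta)\le(r+1)k$ with probability at least $3/4$.

*What a successful procedure must do.* Put $\varepsilon=A\delta$. By (4), there is a constant $B=B(r,A)\ge1$ such that $u=B/k$ satisfies $f(u)\ge4\varepsilon$ for large $k$. Also $f(b)=O(1/k)$, so $f(b)\le\varepsilon$ for large $k$, because $r\ge2$.

Let $S=\{x\in T:|Q(x)|\le u\}$. Its safe points have mass at most $f(b)$. A design of width at most $\varepsilon$ therefore has $\mu(S\cap\mathbb U^-)\ge2\varepsilon$.

Say that $Z_j$ is *found* if it lies in $Q(y)$ for some call $y\in T$ with $|Q(y)|<b$. Every failing call either has $|Q(y)|\ge b$, or lies below $z_j$ for a found $Z_j$. Suppose that $N$ calls find $Y$ points and reach width $\varepsilon$. By (5),
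$$Nu^2\log^{r-1}(B\lambda^{r-1})+Yu^2(1+\lambda)^{r-1}\ge2\varepsilon.$$
Thus there is $c_1=c_1(r,A)\in(0,1]$ such that, for large $k$,
$$N\ge c_1k(\lambda/\log\lambda)^{r-1}\qquad\text{or}\qquad Y\ge c_1k.\tag{6}$$

*The hidden points are hard to find.* Take $N=\lfloor(c_1/8)\,k(\lambda/\log\lambda)^{r-1}\rfloor$, which excludes the first alternative in (6).

Fix $j$, and run the procedure also on the code defined without $Z_j$. The two runs make the same calls up to and including the first one that finds $Z_j$. The second run is independent of $Z_j$. Among its first $N$ calls, the boxes of volume less than $b$ have total volume at most $Nb$. So $Z_j$ is found within $N$ calls with probability at most $Nb\le c_1/8$.

Hence $EY\le c_1k/8$ and $P(Y\ge c_1k)\le1/8$. With probability at least $3/4-1/8>1/2$, the small design exists and the procedure still has width greater than $\varepsilon$. Averaging gives a fixed code with both properties in the statement. ∎

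### Proof (Proposition 2)

Let $\mu$ be uniform on the atoms $(j,-j)$, $1\le j\le g^2$. Split them into $g$ consecutive groups of size $g$, and let $v_i$ be the coordinatewise maximum of group $i$. Let $F_0$ be the set of points lying below some atom. Put $F=F_0\cup{\downarrow}v_J$, with $J$ uniform on $\{1,\dots,g\}$.

The single call $v_J$ gives width $1-1/g\le(1-\eta)\varepsilon$.

The sets $({\downarrow}v_i)\setminus F_0$ are pairwise disjoint. Comparing with the run on $F_0$, we see that $N<g/2$ calls all miss $F\setminus F_0$ with probability at least $1/2$. In that event each failing call settles at most one atom, and safe calls settle none. The width is then at least $1-N/g^2>\varepsilon$. Averaging over $J$ gives the required code. ∎

## References

Baran, I., Demaine, E.D., Katz, D.A. (2008). Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica* 50.

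Basit, A., Chernikov, A., Starchenko, S., Tao, T., Tran, C.-M. (2021). Zarankiewicz's problem for semilinear hypergraphs. *Forum Math. Sigma* 9.

Bernard, L., Cohen, A., Guyader, A., Malrieu, F. (2022). Recursive estimation of a failure probability for a Lipschitz function. *SMAI J. Comput. Math.* 8, 75–97.

Bioch, J.C., Ibaraki, T. (1995). Complexity of identification and dualization of positive Boolean functions. *Inform. Comput.* 123.

Bousquet, N. (2010). Bounding and estimating an exceedance probability in output from monotonous computer codes. Revised as: Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. arXiv:1012.1042.

Bousquet, N. (2024). Computing conservative probabilities of rare events with surrogates. arXiv:2403.17505.

Bousquet, N., Klein, T., Moutoussamy, V. (2018). Approximation of limit state surfaces in monotonic Monte Carlo settings, with applications to classification. *SIAM/ASA J. Uncertain. Quantif.* 6.

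Brönnimann, H., Goodrich, M.T. (1995). Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14.

Chan, T.M., Har-Peled, S. (2023). On the number of incidences when avoiding an induced biclique in geometric settings. *Proc. SODA*.

Chazelle, B. (1990). Lower bounds for orthogonal range searching: I. The reporting case. *J. ACM* 37.

Chazelle, B., Edelsbrunner, H., Guibas, L., Hershberger, J., Seidel, R., Sharir, M. (1994). Selecting heavily covered points. *SIAM J. Comput.* 23.

Clarkson, K.L. (1993). Algorithms for polytope covering and approximation. *Proc. WADS*.

de Rocquigny, E. (2009). Structural reliability under monotony: properties of FORM, simulation or response surface methods and a new class of Monotonous Reliability Methods (MRM). *Structural Safety* 31.

Gaillard, P., Gerchinovitz, S., de Montbrun, É. (2023). Adaptive approximation of monotone functions. Preprint.

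Gainanov, D.N. (1984). On one criterion of the optimality of an algorithm for evaluating monotonic Boolean functions. *USSR Comput. Math. Math. Phys.* 24.

Gupta, A., Kehne, G., Levin, R. (2021). Random order online set cover is as easy as offline. *Proc. FOCS*.

Hinrichs, A., Novak, E., Woźniakowski, H. (2011). The curse of dimensionality for monotone and convex functions of many variables. arXiv:1011.3680.

Limbourg, P., de Rocquigny, E., Andrianov, G. (2010). Accelerated uncertainty propagation in two-level probabilistic studies under monotony. *Reliab. Eng. Syst. Saf.* 95.

Shang, K., Ishibuchi, H., Chen, W., Nan, Y., Liao, W. (2021). Hypervolume-optimal μ-distributions on line/plane-based Pareto fronts in three dimensions. arXiv:2104.09736.

Tao, Y. (2018). Entity matching with active monotone classification. *Proc. PODS*.
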